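# THE LIMITS OF UNIVERSAL CONSISTENCY IN THE ESTIMATION OF THE MINKOWSKI CONTENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuevas, Fraiman and Györfi proposed an estimator of the boundary Minkowski content $L_0(G)$ of a set $G\subset\mathbb R^d$, $d\ge2$, based on uniform points labelled as inside or outside $G$. They proved its $L^2$-consistency under a shape condition, and asked whether the condition can be dropped and whether the convergence is almost sure. We answer both questions under their standing assumptions: $L_0(G)$ is finite, and both $G$ and its complement have positive volume near every boundary point. Weak and strong consistency of the estimator are equivalent. They hold for all bandwidths with $\epsilon_n\to0$ and $n\epsilon_n^d\to\infty$ if and only if $L_0(G)$ equals the De Giorgi perimeter of $G$, a condition strictly weaker than the original one. No estimator of any kind is universally consistent, even up to a constant factor, and for $d\ge3$ even among topological balls. On the other hand, one estimator has upper limit $L_0(G)$ almost surely for every set in the model. In the plane, strongly consistent estimation is possible whenever a bound on the number of boundary components is known.

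**Mathematics Subject Classification.** 62G05, 62G20, 28A75.

**Keywords and phrases.** Minkowski content, perimeter, set estimation, universal consistency.

## 1. Introduction

*The problem and the data.* Let $G\subset[0,1]^d$, $d\ge2$, be unknown. We observe $(Z_i,\mathbb I_G(Z_i))$, $i=1,\dots,n$, where the $Z_i$ are independent and uniform on $[0,1]^d$. We call $\mathbb I_G(z)$ the *label* of $z$. The target is the Minkowski content $L_0(G)$ of the boundary of $G$, defined in (1.2) below. A deterministic sequence of positive bandwidths is called *admissible* if
$$\epsilon_n\to0\quad\text{and}\quad n\epsilon_n^d\to\infty .$$

*Earlier work.* Cuevas, Fraiman and Rodríguez-Casal [6] introduced a plug-in estimator $L_{0n}$. They proved its strong consistency when $G$ and its complement satisfy a uniform density condition (standardness), $\epsilon_n\to0$ and $n\epsilon_n^d/\log n\to\infty$. Rates and limit laws for related estimators, under shape restrictions, are due to Pateiro-López and Rodríguez-Casal [20] and Armendáriz *et al.* [3].

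Our starting point is the paper of Cuevas, Fraiman and Györfi [5]. Their Theorem 3.1 states that a nearest neighbor estimator $L_n$ is $L^2$-consistent for all decreasing admissible bandwidths if $G$ is "standard almost everywhere". Universal consistency and strong consistency are left open in their Section 4.

Other notions of boundary measure have also been considered. Jiménez and Yukich [14] estimate surface integrals. García Trillos *et al.* [13] prove that graph cuts estimate the *perimeter* $\operatorname{Per}(G)$ with strong consistency whenever it is finite. This is the closest later result that we know of, and it settles the analogue of the question in [5] for the perimeter. It yields a consistent estimator of $L_0(G)$ exactly when $L_0(G)=\operatorname{Per}(G)$. It does not describe the behavior of $L_n$, nor decide whether $L_0(G)$ can be estimated for the remaining sets.

*The results.* Let $\mathcal G$ be the class of sets satisfying the standing assumptions of [5], which are recalled below.

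1. For every $G\in\mathcal G$ and every deterministic $\epsilon_n\to0$, we give a necessary and sufficient condition for the consistency of $L_n$ and $L_{0n}$. Consistency in probability, almost surely (a.s.) and in $L^p$ are equivalent. The limits attainable with admissible bandwidths form exactly the interval $[\operatorname{Per}(G),L_0(G)]$. Hence the conclusion of [5, Thm. 3.1] holds if and only if $L_0(G)=\operatorname{Per}(G)$ (Theorem 3.1). This equality is strictly weaker than standardness almost everywhere (Section 3.1).
2. No estimator is consistent on all of $\mathcal G$, even up to a constant factor. This remains so for topological balls if $d\ge3$, and for sets with finitely many boundary components if $d=2$ (Theorem 4.1).
3. If $d=2$ and a bound on the number of boundary components is known, an explicit estimator is strongly consistent with no further shape condition. This covers sets with $L_0(G)>\operatorname{Per}(G)$ (Theorem 4.2).
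4. In every dimension, an explicit estimator has upper limit $L_0(G)$ a.s. for all $G\in\mathcal G$ (Theorem 4.3). The same is impossible for the lower limit (Theorem 4.1).

*Notation.* Lebesgue measure is written $\mu$ in $\mathbb R^d$ and $|\cdot|$ in $\mathbb R^{d-1}$. The empirical measure of $Z_1,\dots,Z_n$ is $\mu_n$. The volume of the unit ball of $\mathbb R^k$ is $\omega_k$, and the Hausdorff measure $\mathcal H^{d-1}$ is normalized to agree with surface area. We write $D(z,A)$ for the distance from $z$ to $A$, and $B(A,\epsilon)=\{z:D(z,A)\le\epsilon\}$. Thus $B(x,\epsilon)$ is a closed ball. Complements are taken in the whole space.

*Standing assumptions on $G$.* The class $\mathcal G$ consists of the Borel sets such that
$$\mu(G)>0,\quad \bar G\subset(0,1)^d,\quad 0<\mu(B(x,\epsilon)\cap G)<\omega_d\epsilon^d\ \text{ for all }x\in\partial G,\ \epsilon>0, \tag{1.1}$$
and for which the limit
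$$L_0(G)=\lim_{\epsilon\to0}L(\epsilon),\qquad L(\epsilon)=\frac{\mu(B(\partial G,\epsilon))}{2\epsilon}, \tag{1.2}$$
exists and is finite. The last condition in (1.1) holds whenever $G$ is the closure of an open set.

Given $G\in\mathcal G$, we fix $\epsilon_0>0$ with $B(\partial G,3\epsilon_0)\subset[0,1]^d$. The letter $C$ denotes positive constants depending only on $G$ and $d$. In particular, $\mu(B(\partial G,\epsilon))\le C\epsilon$ for $\epsilon\le3\epsilon_0$.

## 2. Geometric preliminaries. The estimators

Section 2.1 collects the classical results that we need. Section 2.2 presents the shape condition and explains why the perimeter enters the problem. The estimators are defined in Section 2.3.

### 2.1. Some facts on boundary measures

*Parallel sets.* Kneser's inequality [15] gives, for bounded $F\subset\mathbb R^d$,
$$\mu(B(F,\lambda\epsilon))\le\lambda^d\mu(B(F,\epsilon)),\qquad \lambda\ge1,\ \epsilon>0. \tag{2.1}$$
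Hence $\mu(B(F,\epsilon))$ is continuous in $\epsilon>0$, and $\{z:D(z,F)=\epsilon\}$ is a null set.

*Rectifiability.* A compact set is called *rectifiable* here if it is a Lipschitz image of a compact subset of $\mathbb R^{d-1}$. Finite unions of such sets are rectifiable. By Federer [11, Thm. 3.2.39],
$$L_0(G)=\mathcal H^{d-1}(\partial G)\quad\text{if $\partial G$ is rectifiable.} \tag{2.2}$$

*The perimeter.* A bounded Borel set $G$ has finite perimeter if the distributional gradient of $\mathbb I_G$ is a finite vector measure. Let $\sigma$ be its total variation measure, and put $\operatorname{Per}(G)=\sigma(\mathbb R^d)$.

By De Giorgi's theorems (Maggi [17, Thms. 15.5 and 15.9]), $\sigma$ is the restriction of $\mathcal H^{d-1}$ to the reduced boundary $\partial^*G\subset\partial G$. At every $x\in\partial^*G$ there is a unit normal $\nu=\nu(x)$ such that, as $\epsilon\to0$:

- the sets $(G-x)/\epsilon$ converge locally in measure to the half-space $\{u:u\cdot\nu\le0\}$;
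- the measures $\sigma_{x,\epsilon}(E)=\epsilon^{1-d}\sigma(x+\epsilon E)$ converge vaguely to $\mathcal H^{d-1}$ restricted to $\nu^\perp$.

We also use the translation estimate (see, *e.g.*, Galerne [12])
$$\int|\mathbb I_G(z+h)-\mathbb I_G(z)|\,dz\le\int|h\cdot\nu(x)|\,\sigma(dx). \tag{2.3}$$
Conversely, $G$ has finite perimeter if the left side of (2.3) is $O(\|h\|)$.

A segment joining points with different labels meets $\partial G$, so that left side is at most $\mu(B(\partial G,\|h\|))$. Every $G\in\mathcal G$ therefore has finite perimeter. By the isoperimetric inequality, this perimeter is positive.

### 2.2. The shape condition and its interpretation

For $x\in\partial G$, put
$$\kappa(x)=\inf_{0<\epsilon\le1}\epsilon^{-d}\min\big\{\mu(B(x,\epsilon)\cap G),\ \mu(B(x,\epsilon)\cap G^c\cap[0,1]^d)\big\}.$$
Let $P(z)$ be the point of $\partial G$ nearest to $z$, which is unique for almost every $z$. In [5], $G$ is called *standard almost everywhere* if
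$$\mu\{z\in B(\partial G,\epsilon_n):\kappa(P(z))\le\gamma_n\}=o(\epsilon_n)\quad\text{whenever }\gamma_n,\epsilon_n\to0. \tag{2.4}$$
We replace this by
$$L_0(G)=\operatorname{Per}(G). \tag{2.5}$$
For rectifiable boundaries, (2.5) means that $\mathcal H^{d-1}(\partial G\setminus\partial^*G)=0$. See Ambrosio *et al.* [1] and Villa [22] for more on the relation between the two quantities.

The link with the statistical problem is the part of a ball whose label differs from that of its center:
$$S(z,\epsilon)=\{y\in B(z,\epsilon):\mathbb I_G(y)\ne\mathbb I_G(z)\},\qquad m(z,\epsilon)=\mu(S(z,\epsilon)).$$
The set $S(z,\epsilon)$ lies in $B(\partial G,\epsilon)$, and it is empty unless $z\in B(\partial G,\epsilon)$. For $\lambda>0$ define
$$\Phi(\lambda,\epsilon)=\frac1{2\epsilon}\int\Big(1-e^{-\lambda\epsilon^{-d}m(z,\epsilon)}\Big)dz .$$
This is nondecreasing in $\lambda$, and $\Phi(\lambda,\epsilon)\le L(\epsilon)$.

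If (1.1) holds, then $m(z,\epsilon)>0$ whenever $D(z,\partial G)<\epsilon$. Therefore
$$\Phi(\lambda,\epsilon)\uparrow L(\epsilon)\quad\text{as }\lambda\to\infty. \tag{2.6}$$
So letting first $\lambda\to\infty$ and then $\epsilon\to0$ gives $L_0(G)$. The next result shows that the opposite order gives the perimeter. It is a nonlinear variant of the formula of Dávila [7]. A result in the same spirit for Poisson–Voronoi approximations is due to Reitzner *et al.* [21].

**Proposition 2.1.** *Let $G$ be a bounded Borel set of finite perimeter, and put $v(t)=\mu\{u\in B(0,1):u_d>t\}$. For every $\lambda>0$,*
$$\lim_{\epsilon\to0}\Phi(\lambda,\epsilon)=c(\lambda)\operatorname{Per}(G),\qquad c(\lambda)=\int_0^1\big(1-e^{-\lambda v(t)}\big)\,dt .$$
*Here $c(\lambda)<1$, and $c(\lambda)\uparrow1$ as $\lambda\to\infty$. In particular, $\operatorname{Per}(G)\le\liminf_{\epsilon\to0}L(\epsilon)$.*

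*Proof.* For a continuous $\phi:[0,\omega_d]\to[0,\infty)$ with $\phi(0)=0$, write
$$g_\epsilon(z)=\phi(\epsilon^{-d}m(z,\epsilon)),\qquad I_\epsilon(\phi)=\frac1{2\epsilon}\int g_\epsilon(z)\,dz,\qquad I(\phi)=\operatorname{Per}(G)\int_0^1\phi(v(t))\,dt.$$
We first show that
$$\liminf_{\epsilon\to0}I_\epsilon(\phi)\ge I(\phi). \tag{2.7}$$
Interpret a quotient with zero denominator as $0$. Tonelli's theorem and the substitution $z=x+\epsilon u$ give
$$I_\epsilon(\phi)\ge\frac1{2\epsilon}\int\!\!\int_{B(x,\epsilon)}\frac{g_\epsilon(z)}{\sigma(B(z,\epsilon))}\,dz\,\sigma(dx)
=\frac12\int\!\!\int_{B(0,1)}\frac{g_\epsilon(x+\epsilon u)}{\sigma_{x,\epsilon}(B(u,1))}\,du\,\sigma(dx). \tag{2.8}$$

Fix $x\in\partial^*G$. Spheres are null sets for the limit of $\sigma_{x,\epsilon}$. Hence, for $\|u\|<1$,
$$\sigma_{x,\epsilon}(B(u,1))\to\omega_{d-1}\big(1-(u\cdot\nu)^2\big)^{(d-1)/2}>0.$$
Let $G_\epsilon=(G-x)/\epsilon$, and let $H$ be the limiting half-space. We have
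$$\epsilon^{-d}m(x+\epsilon u,\epsilon)=\int_{B(u,1)}|\mathbb I_{G_\epsilon}(w)-\mathbb I_{G_\epsilon}(u)|\,dw.$$
With $H$ in place of $G_\epsilon$, the right side equals $v(|u\cdot\nu|)$. The replacement changes it by at most
$$\mu\big((G_\epsilon\triangle H)\cap B(0,2)\big)+\omega_d\,\mathbb I_{G_\epsilon\triangle H}(u),$$
which tends to $0$ in measure on $B(0,1)$. By Fatou's lemma, the lower limit of the last inner integral in (2.8) is at least
$$\int_{B(0,1)}\frac{\phi(v(|u\cdot\nu|))}{\omega_{d-1}(1-(u\cdot\nu)^2)^{(d-1)/2}}\,du=\int_{-1}^1\phi(v(|t|))\,dt .$$
A second application of Fatou's lemma, now in $x$, proves (2.7).

For the identity function there is a matching upper bound. Integrating (2.3) over $h\in B(0,\epsilon)$,
$$\int m(z,\epsilon)\,dz\le\epsilon^{d+1}\operatorname{Per}(G)\int_{B(0,1)}|u_d|\,du=2\epsilon^{d+1}\operatorname{Per}(G)\int_0^1v(t)\,dt.$$
That is, $I_\epsilon(\mathrm{id})\le I(\mathrm{id})$.

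Now take $\phi_1(s)=1-e^{-\lambda s}$ and $\phi_2(s)=\lambda s-\phi_1(s)\ge0$. By (2.7) for $\phi_2$,
$$\limsup_{\epsilon\to0}I_\epsilon(\phi_1)\le\lambda I(\mathrm{id})-I(\phi_2)=I(\phi_1).$$
Together with (2.7) for $\phi_1$, this gives the limit. The remaining claims follow from $v>0$ on $[0,1)$ and $\Phi(\lambda,\epsilon)\le L(\epsilon)$. □

### 2.3. The estimators

Consider the random sets
$$A_n(\epsilon)=\{z:Z_i\in S(z,\epsilon)\text{ for some }i\le n\},$$
$$B_n(\epsilon)=\{z:B(z,\epsilon)\text{ contains points of both labels among }Z_1,\dots,Z_n\}.$$
Both increase with $n$ and with $\epsilon$, and
$$B_n(\epsilon)\subset A_n(\epsilon)\subset B(\partial G,\epsilon). \tag{2.9}$$
The estimators of [5] and [6] are, respectively,
$$L_n(\epsilon)=\frac{\mu_n(A_n(\epsilon))}{2\epsilon},\qquad L_{0n}(\epsilon)=\frac{\mu(B_n(\epsilon))}{2\epsilon}.$$
Thus $2n\epsilon L_n(\epsilon)$ counts the sample points that have a sample point of the other label within distance $\epsilon$. In [6] the set $B_n(\epsilon)$ is intersected with $[0,1]^d$, which changes nothing for $\epsilon\le\epsilon_0$.

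Both estimators will be compared with the deterministic quantity
$$\Psi_n(\epsilon)=\Phi(n\epsilon^d,\epsilon)=L(\epsilon)-\frac1{2\epsilon}\int_{B(\partial G,\epsilon)}e^{-nm(z,\epsilon)}\,dz. \tag{2.10}$$
It is continuous in $\epsilon>0$, by dominated convergence. By (2.6), it increases to $L(\epsilon)$ as $n\to\infty$.

## 3. Consistency

The main result requires nothing of $G$ beyond the standing assumptions.

**Theorem 3.1.** *Let $G\in\mathcal G$, and let $\hat L_n$ denote either $L_n$ or $L_{0n}$.*

*(a) If $a_n\le b_n$ are admissible sequences, then*
$$\sup_{a_n\le\epsilon\le b_n}|\hat L_n(\epsilon)-\Psi_n(\epsilon)|\to0\quad\text{a.s.} \tag{3.1}$$
*For any choice of $\epsilon_n\in[a_n,b_n]$, possibly depending on the data,*
$$\operatorname{Per}(G)\le\liminf_n\hat L_n(\epsilon_n)\le\limsup_n\hat L_n(\epsilon_n)\le L_0(G)\quad\text{a.s.} \tag{3.2}$$

*(b) Let $\epsilon_n\to0$ be deterministic and let $1\le p<\infty$. Convergence of $\hat L_n(\epsilon_n)$ to $L_0(G)$ in probability, almost surely and in $L^p$ are equivalent. They hold if and only if*
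$$n\epsilon_n^d\to\infty\quad\text{and}\quad\int_{B(\partial G,\epsilon_n)}e^{-nm(z,\epsilon_n)}\,dz=o(\epsilon_n).$$

*(c) For each $t\in[\operatorname{Per}(G),L_0(G)]$ there is an admissible sequence $\epsilon_n\downarrow0$, depending on $G$ and $t$, such that $\hat L_n(\epsilon_n)\to t$ a.s.*

*(d) The estimator $\hat L_n(\epsilon_n)$ is consistent for every admissible sequence if and only if $L_0(G)=\operatorname{Per}(G)$. In that case it converges almost surely and in every $L^p$, $1\le p<\infty$.*

*Proof.* (a) Put $V_n(\epsilon)=\mu(A_n(\epsilon))$. We show that $V_n$ is close to its mean, and then that both estimators are close to $V_n(\epsilon)/(2\epsilon)$.

*Step 1: changing the bandwidth.* For $\epsilon\le\epsilon_0$, $0<\delta\le1$ and every sample,
$$0\le V_n((1+\delta)\epsilon)-V_n(\epsilon)\le C\delta\epsilon. \tag{3.3}$$
Indeed, let $F_0$ and $F_1$ be the sets of sample points in $B(\partial G,2\epsilon)$ with labels $0$ and $1$. A point of $A_n((1+\delta)\epsilon)\setminus A_n(\epsilon)$ with label $1-j$ belongs to $B(F_j,(1+\delta)\epsilon)\setminus B(F_j,\epsilon)$. By (2.1), this last set has measure at most
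$$((1+\delta)^d-1)\,\mu(B(\partial G,3\epsilon))\le C\delta\epsilon .$$

From now on fix $\delta\in(0,1/2]$, and let $r_k=\epsilon_0(1+\delta)^{-k}$ for $k\ge0$. The constants $C$ do not depend on $\delta$.

*Step 2: concentration of $V_n$, uniformly in $n$.* Let $\epsilon\le\epsilon_0$. If $\|z-z'\|>2\epsilon$, then $S(z,\epsilon)$ and $S(z',\epsilon)$ are disjoint subsets of $[0,1]^d$. Call their measures $m$ and $m'$. The indicators of the events $z\in A_n(\epsilon)$ and $z'\in A_n(\epsilon)$ have covariance
$$(1-m-m')^n-(1-m)^n(1-m')^n\le0 .$$
Integrating over $(z,z')$ and using (2.9),
$$\operatorname{Var}V_n(\epsilon)\le\mu(B(\partial G,\epsilon))\,\omega_d(2\epsilon)^d\le C\epsilon^{d+1}.$$
By bounded convergence, the same bound holds for $V_\infty(\epsilon)=\lim_nV_n(\epsilon)$.

We now argue as in the Glivenko–Cantelli theorem. The sequence $\mathbb EV_n(r_k)$ is nondecreasing in $n$ and bounded by $Cr_k$. So the value of $\lfloor\mathbb EV_n(r_k)/(\delta r_k)\rfloor$ splits the positive integers into at most $C/\delta$ intervals. Let $N_k$ be the set of their endpoints, including $\infty$. By monotonicity in $n$,
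$$\sup_n|V_n(r_k)-\mathbb EV_n(r_k)|\le\delta r_k+\max_{j\in N_k}|V_j(r_k)-\mathbb EV_j(r_k)| .$$
By Chebyshev's inequality, the left side exceeds $2\delta r_k$ with probability at most $C\delta^{-3}r_k^{d-1}$. This is summable in $k$, because $d\ge2$. Apply the Borel–Cantelli lemma, and use (3.3) between consecutive $r_k$. Almost surely, for all sufficiently small $\epsilon$,
$$\sup_n|V_n(\epsilon)-\mathbb EV_n(\epsilon)|\le C\delta\epsilon. \tag{3.4}$$

*Step 3: from $V_n$ to the estimators.* Here we adapt the union bound used for histograms in Devroye and Györfi [9]. Take a grid of half-open cubes of diameter $\delta r_k$. Let $\mathcal P_k$ consist of the sets $Q\cap G$ and $Q\cap G^c$, for the cubes $Q$ that meet $B(\partial G,2r_k)$. These cubes lie in $B(\partial G,3r_k)$. Hence their total volume is at most $Cr_k$, and $\#\mathcal P_k\le C\delta^{-d}r_k^{1-d}$.

Let $\Delta_{n,k}$ be the maximum of $|\mu_n(E)-\mu(E)|$ over all unions $E$ of members of $\mathcal P_k$. Bernstein's inequality, applied to each $E$, yields
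$$\mathbb P\{\Delta_{n,k}>\delta r_k\}\le2\exp\big(C\delta^{-d}r_k^{1-d}-\delta^2nr_k/C\big).$$
Consider the indices $k$ with $r_k\ge a_n/2$. Since $na_n^d\to\infty$, there are $O(\log n)$ of them. Uniformly over them, $r_k^{1-d}=o(nr_k)$, and $nr_k\ge\sqrt n$ for large $n$. Each probability is thus eventually at most $2\exp(-\delta^2\sqrt n/C)$. By the Borel–Cantelli lemma, almost surely for all large $n$,
$$\Delta_{n,k}\le\delta r_k\quad\text{whenever }r_k\ge a_n/2. \tag{3.5}$$

Take $n$ so large that (3.5) holds and $b_n\le\epsilon_0$. Given $\epsilon\in[a_n,b_n]$, choose $k$ with $r_k\le\epsilon<(1+\delta)r_k$. Then $r_k\ge a_n/2$, and $\mathcal P_k$ covers $A_n(\epsilon)$.

Let $E^-$ and $E^+$ be the unions of the members of $\mathcal P_k$ that meet $A_n((1-\delta)\epsilon)$ and $A_n(\epsilon)$, respectively. Each member has a constant label and diameter at most $\delta\epsilon$. Therefore
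$$A_n((1-\delta)\epsilon)\subset E^-\subset A_n(\epsilon)\subset E^+\subset A_n((1+\delta)\epsilon).$$
By (3.3) and (3.5),
$$|\mu_n(A_n(\epsilon))-V_n(\epsilon)|\le\Delta_{n,k}+C\delta\epsilon\le C\delta\epsilon. \tag{3.6}$$

A point of $A_n(\epsilon)\setminus B_n(\epsilon)$ has no sample point of its own label within distance $\epsilon$. It thus lies in a member of $\mathcal P_k$ containing no sample point. The union of these members has empirical measure zero, so
$$0\le V_n(\epsilon)-\mu(B_n(\epsilon))\le\Delta_{n,k}\le\delta\epsilon. \tag{3.7}$$

*Step 4: the mean.* For $\epsilon\le\epsilon_0$ we have $\mathbb EV_n(\epsilon)=\int\big(1-(1-m(z,\epsilon))^n\big)dz$. For $s\in[0,1]$,
$$0\le e^{-ns}-(1-s)^n\le ns^2e^{-ns}\le1/n.$$
Consequently,
$$\Big|\frac{\mathbb EV_n(\epsilon)}{2\epsilon}-\Psi_n(\epsilon)\Big|\le\frac{L(\epsilon)}n\le\frac Cn. \tag{3.8}$$
By (3.4) and (3.6)–(3.8), the upper limit of the supremum in (3.1) is at most $C\delta$ a.s. Letting $\delta\to0$ along a sequence proves (3.1).

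For fixed $\lambda$ and large $n$, we have $\Phi(\lambda,\epsilon)\le\Psi_n(\epsilon)\le L(\epsilon)$ on $[a_n,b_n]$. Proposition 2.1, followed by $\lambda\to\infty$, now gives (3.2).

(b) Suppose first that $\epsilon_n$ is admissible. By (3.1), convergence to $L_0(G)$ in probability and almost surely are both equivalent to $\Psi_n(\epsilon_n)\to L_0(G)$. By (2.10), this is the stated integral condition.

To include $L^p$, it suffices to bound all moments uniformly in $n$. By (2.9), $L_{0n}(\epsilon_n)\le L(\epsilon_n)$. Also, $2n\epsilon_nL_n(\epsilon_n)$ is at most a binomial variable with mean at most $2n\epsilon_nL(\epsilon_n)$. Once $2n\epsilon_n\ge1$,
$$\mathbb E\,e^{L_n(\epsilon_n)}\le\exp\big(2n\epsilon_nL(\epsilon_n)(e^{1/(2n\epsilon_n)}-1)\big)\le e^{2L(\epsilon_n)},$$
which is bounded.

Suppose now that $n\epsilon_n^d\le\lambda<\infty$ along a subsequence. We have $\mathbb E\mu_n(A_n(\epsilon))=\mathbb EV_{n-1}(\epsilon)$ for $\epsilon\le\epsilon_0$. So both estimators have mean at most $\mathbb EV_n(\epsilon)/(2\epsilon)$. Along the subsequence, (3.8) and Proposition 2.1 give
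$$\limsup\mathbb E\hat L_n(\epsilon_n)\le c(\lambda)\operatorname{Per}(G)<L_0(G).$$
By Fatou's lemma, $\hat L_n(\epsilon_n)$ cannot converge to $L_0(G)$ in probability.

(c) By (3.1), it is enough to find an admissible $\epsilon_n\downarrow0$ with $\Psi_n(\epsilon_n)\to t$.

Let $\operatorname{Per}(G)\le t<L_0(G)$. For each sufficiently small fixed $\epsilon$, we have $\Psi_n(\epsilon)\uparrow L(\epsilon)>t$. For fixed $n$, we have $\Psi_n(\epsilon)\le n\omega_d\epsilon^dL(\epsilon)\to0$ as $\epsilon\to0$. Since $t>0$, for large $n$ there is a smallest $\epsilon_n>0$ with $\Psi_n(\epsilon_n)\ge t$, and then $\Psi_n(\epsilon_n)=t$. The first of these observations also gives $\epsilon_n\to0$, and the sequence is nonincreasing because $\Psi_n\le\Psi_{n+1}$.

If $n\epsilon_n^d\le\lambda$ along a subsequence, then along it
$$t\le\Phi(\lambda,\epsilon_n)\to c(\lambda)\operatorname{Per}(G)<t,$$
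a contradiction. So $\epsilon_n$ is admissible.

For $t=L_0(G)$, choose $n_1<n_2<\cdots$ with $n_k\ge k^{d+1}$ and $\Psi_{n_k}(1/k)\ge L(1/k)-1/k$. Set $\epsilon_n=1/k$ for $n_k\le n<n_{k+1}$.

(d) Sufficiency follows from (3.2) and (b). Necessity follows from (c) with $t=\operatorname{Per}(G)$. □

If $G\in\mathcal G$ satisfies (2.4), then [5, Thm. 3.1] and part (c) force $L_0(G)=\operatorname{Per}(G)$. Thus (2.4) implies (2.5). In particular, strong consistency holds under the hypotheses of [5] with no extra condition on the bandwidth. The logarithmic factor in the bandwidth condition of [6, Thm. 1] is likewise unnecessary.

### 3.1. Two examples

The first example shows that (2.5) is strictly weaker than (2.4). The second shows how (2.5) can fail, and is the basis of Theorem 4.1.

*The dusty box.* We describe the set before rescaling it into $(0,1)^d$. Let $Q=[0,1]^{d-1}\times[-1,0]$. For $k\ge1$ put $s_k=4^{-k}$ and $h_k=8^{-k}$. The balls of generation $k$ have radius $h_k^2$ and centers $(x,h_k)$, with $x\in s_k\mathbb Z^{d-1}\cap[0,1]^{d-1}$. There are $O(s_k^{1-d})$ of them.

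Let $G$ be the union of $Q$ and all these disjoint closed balls. It is compact and is the closure of its interior. The gradients of the indicators of the pieces are mutually singular and have summable total variations. Hence $\operatorname{Per}(G)=\operatorname{Per}(Q)+\Sigma$, where $\Sigma<\infty$ is the total area of the spheres.

Fix $\delta>0$. The spheres with $h_k\le\delta\epsilon$ have their $\epsilon$-parallel sets inside $B(\partial Q,(1+2\delta)\epsilon)$. For any other sphere, the parallel set has volume at most $C_\delta\,\epsilon h_k^{d-1}$. Since $\sum_k(h_k/s_k)^{d-1}<\infty$, dominated convergence gives
$$\limsup_{\epsilon\to0}L(\epsilon)\le(1+2\delta)\operatorname{Per}(Q)+\Sigma .$$
Letting $\delta\to0$ and using Proposition 2.1, we conclude that $L_0(G)$ exists and (2.5) holds.

Now let $z=(x,y)$, with $x\in[0,1]^{d-1}$ and $0<y\le\epsilon$. Then $D(z,\partial Q)=y$. Some center of generation $k$ is at squared distance at most $(y-h_k)^2+ds_k^2$ from $z$. This is less than $y^2$ for large $k$, because $s_k^2=o(h_k)$. So $P(z)$ lies on one of the spheres. Its height is at most $2\epsilon$, so the generation $k$ of that sphere satisfies $h_k\le4\epsilon$. The ball $B(P(z),h_k/2)$ meets no other piece of $G$, whence
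$$\kappa(P(z))\le\omega_d(2h_k)^d\le\omega_d(8\epsilon)^d .$$
With $\gamma_n=\omega_d(8\epsilon_n)^d$, the set in (2.4) has measure at least $\epsilon_n$. So (2.4) fails, although Theorem 3.1 gives strong consistency for every admissible bandwidth.

In this example $\kappa(x)>0$ at every boundary point. Indeed, the balls lie in the slabs $|y-h_k|\le h_k^2$, whose union has density zero at each point of $\partial Q$. Thus the sufficient condition for (2.4) in [5, Prop. 2.1(b)], that $\{\kappa=0\}$ be Minkowski-null, is not valid as stated. Neither the main theorem of [5] nor the present paper relies on it.

*The lens.* Let $U\subset(1/4,3/4)^{d-1}$ be open and nonempty. Let $f:\mathbb R^{d-1}\to[0,1/4]$ be $1$-Lipschitz with $\{f>0\}=U$. Define
$$G(f)=\{(x,y):x\in\bar U,\ |y-1/2|\le f(x)\}.$$
This is the closure of the open set $\{|y-1/2|<f(x)\}$. Its boundary is the union of the graphs of $1/2\pm f$ over $\bar U$. The boundary is therefore rectifiable, and it is connected if $\bar U$ is. Hence $G(f)\in\mathcal G$. We claim that
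$$\operatorname{Per}(G(f))=2\int_U\sqrt{1+\|\nabla f\|^2}\,dx\le3|U|,\qquad L_0(G(f))=\operatorname{Per}(G(f))+|\partial U|. \tag{3.9}$$

For a smooth compactly supported vector field $\varphi$, the divergence theorem for the two Lipschitz hypographs gives
$$\int_{G(f)}\operatorname{div}\varphi=\int_{\mathbb R^{d-1}}\big[\varphi(x,\tfrac12+f)\cdot(-\nabla f,1)+\varphi(x,\tfrac12-f)\cdot(-\nabla f,-1)\big]\,dx .$$
Outside $U$ we have $f=0$ and $\nabla f=0$ almost everywhere, so the two terms cancel. Over $U$ the graphs are disjoint. This proves the first formula. The second follows from (2.2), since the graphs coincide and are flat over $\partial U$.

For every $\eta>0$ we can choose $U$ with $|U|\le\eta|\partial U|$ and $\bar U$ connected, as follows.

- If $d=2$, take a Cantor set with extreme points $1/4$ and $3/4$ and measure close to $1/2$. Let $U$ be the union of its bounded gaps.
- If $d\ge3$, take a Jordan curve in $(1/4,3/4)^2$ with area close to $1/4$, as provided by the construction of Osgood [19]. Let $W$ be its inside, and put $U=W\times(1/4,3/4)^{d-3}$.

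Whenever $U$ has this product form, with $W$ the inside of any Jordan curve, $G(f)$ is a topological ball. By the Schoenflies theorem, there is a homeomorphism $\theta$ from $\bar U$ onto the closed unit ball of $\mathbb R^{d-1}$ that maps $U$ onto the open ball. Consider
$$(x,y)\mapsto\Big(\theta(x),\ \sqrt{1-\|\theta(x)\|^2}\ \frac{y-1/2}{f(x)}\Big),$$
with last coordinate $0$ when $x\in\partial U$. This is a continuous bijection from the compact set $G(f)$ onto $B(0,1)$, hence a homeomorphism.

## 4. Universal estimation

We now allow arbitrary estimators, that is, sequences $T_n$ of Borel functions of the first $n$ labelled observations. We write $\mathbb P_G$ for the law of the data.

### 4.1. No estimator is universally consistent

Let $\mathcal C_d$ be the class of compact sets $G\in\mathcal G$ with rectifiable boundary such that

- $\partial G$ has finitely many connected components, if $d=2$;
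- $G$ is homeomorphic to a closed ball, if $d\ge3$.

Topological obstructions to consistency go back to Le Cam and Schwartz [16]. See also Dembo and Peres [8] and, for other functionals of a set, Cholaquidis *et al.* [4]. The diagonal argument below is of a familiar kind. The lenses allow it to be carried out inside $\mathcal C_d$.

**Theorem 4.1.** *Let $d\ge2$ and $K\ge1$. No estimator has property (i) for all $G\in\mathcal C_d$, and no estimator has property (ii) for all $G\in\mathcal C_d$:*

*(i) $\mathbb P_G\{L_0(G)/K\le T_n\le KL_0(G)\}\to1$;*

*(ii) $\liminf_nT_n=L_0(G)$, $\mathbb P_G$-a.s.*

*More precisely, if one of these properties holds for all $G\in\mathcal C_d$ satisfying (2.5), then it fails for some $G\in\mathcal C_d$ with connected boundary. In particular, no estimator of $L_0(G)$ is consistent in probability on $\mathcal C_d$.*

*Proof.* In case (ii), set $K=1$. Choose $U$ as in the lens example, with $\eta=1/(8K^2)$, and put $\beta=|\partial U|>0$.

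There are nonempty open sets $U_k\uparrow U$ with $|\partial U_k|=0$ whose lenses belong to $\mathcal C_d$. For $d=2$, take the union of the first $k$ gaps. For $d\ge3$, replace $W$ by the image of the disc of radius $k/(k+1)$ under a Riemann map onto $W$. This image is bounded by an analytic Jordan curve.

For numbers $0<\alpha_j\le2^{-j}$, to be chosen, define
$$f_k=\sum_{j\le k}\alpha_jD(\cdot,U_j^c),\qquad f=\lim_kf_k,\qquad G_k=G(f_k),\qquad G=G(f).$$
These functions are $1$-Lipschitz and bounded by $1/4$. Moreover $\{f_k>0\}=U_k$ and $\{f>0\}=U$. So $G_k$ and $G$ belong to $\mathcal C_d$, and $\partial G$ is connected. By (3.9),
$$L_0(G_k)=\operatorname{Per}(G_k)\le\frac{3\beta}{8K^2},\qquad L_0(G)\ge\beta. \tag{4.1}$$
Also $G_k\subset G$, and
$$\mu(G\setminus G_k)=2\int(f-f_k)\le\sum_{j>k}\alpha_j .$$

We choose the $\alpha_j$ together with integers $0=n_0<n_1<n_2<\cdots$, starting from $\alpha_1=1/2$. Once $\alpha_1,\dots,\alpha_k$ are fixed, so is $G_k$. Consider the event
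$$E_k=\Big\{T_{n_k}\le\frac\beta{2K}\Big\}\ \text{ in case (i)},\qquad E_k=\Big\{\min_{k\le n\le n_k}T_n\le\frac\beta2\Big\}\ \text{ in case (ii)}.$$
The assumed property holds for $G_k$. By (4.1), we can thus pick $n_k>n_{k-1}$ with $\mathbb P_{G_k}(E_k)\ge1-2^{-k}$. We then set $\alpha_{k+1}=2^{-(k+1)}/n_k$.

With these choices, $n_k\,\mu(G\setminus G_k)\le2^{-k}$. Hence $G$ and $G_k$ give the same labels to $Z_1,\dots,Z_{n_k}$ with probability at least $1-2^{-k}$. It follows that
$$\mathbb P_G(E_k)\ge1-2^{1-k}.$$
In case (i), $\mathbb P_G\{T_{n_k}\le L_0(G)/(2K)\}\to1$. In case (ii), the Borel–Cantelli lemma gives $\liminf_nT_n\le L_0(G)/2$ a.s. In both cases the property fails for $G$.

Finally, a consistent estimator would satisfy (i) with $K=2$. □

### 4.2. Planar sets with a known bound on the number of boundary components

The two positive results rest on the following fact, which needs only (1.1). Almost surely, for every $\epsilon>0$,
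$$L_{0n}(\epsilon)\uparrow L(\epsilon)\quad\text{as }n\to\infty. \tag{4.2}$$
Indeed, by considering balls with rational centers and radii, we see that almost surely every point of $\partial G$ is a limit of sample points of each label. Then
$$\{z:D(z,\partial G)<\epsilon\}\subset\bigcup_nB_n(\epsilon)\subset B(\partial G,\epsilon),$$
and the first and last sets have the same measure.

The data therefore provide lower bounds for $L(\epsilon)$ at every scale. In the plane these can be turned into lower bounds for $L_0(G)$, in the spirit of the one-sided inference of Donoho [10].

**Theorem 4.2.** *Let $d=2$ and let $q\ge1$ be an integer. Define*
$$M_n=\max_{1\le j\le n}\Big\{L_{0n}(1/j)-\frac{q\pi}{2j}\Big\}.$$
*Let $G$ be a Borel set satisfying (1.1) whose boundary has at most $q$ connected components. Then $L_0(G)$ exists, possibly infinite, and $M_n\uparrow L_0(G)$ a.s.*

*Proof.* By (4.2), $M_n$ increases a.s. to $\sup_j\{L(1/j)-q\pi/(2j)\}$. So it suffices to verify that
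$$L(\epsilon)\to\mathcal H^1(\partial G)\ \text{ as }\epsilon\to0,\qquad L(\epsilon)\le\mathcal H^1(\partial G)+q\pi\epsilon/2\ \text{ for all }\epsilon>0. \tag{4.3}$$

Take a maximal $2\epsilon$-separated subset of $\partial G$, with $N$ points. Comparing areas, $N\pi\epsilon^2\le2\epsilon L(\epsilon)$. The discs of radius $2\epsilon$ around these points cover $\partial G$. Hence $\mathcal H^1(\partial G)\le(8/\pi)\liminf_{\epsilon\to0}L(\epsilon)$. This proves (4.3) when $\mathcal H^1(\partial G)=\infty$.

Otherwise, each component $\Gamma$ of $\partial G$ is a compact connected set of finite length. Such a set is arcwise connected and is a Lipschitz image of a compact interval (Ambrosio and Tilli [2, Sect. 4.4]). The limit in (4.3) then follows from (2.2). The inequality in (4.3) follows by summing over the components the bound
$$\mu(B(\Gamma,\epsilon))\le2\epsilon\,\mathcal H^1(\Gamma)+\pi\epsilon^2. \tag{4.4}$$
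This bound is known (see, *e.g.*, Mosconi and Tilli [18]); we include the short argument.

Given $x_1,\dots,x_N\in\Gamma$, start from $\{x_1\}$. Join each further point to the set already built by an arc in $\Gamma$, stopped at its first contact with that set. The total length of the arcs is at most $\mathcal H^1(\Gamma)$. Subdivide them at the $x_i$ and at the contact points, and replace each piece by its chord. We obtain a connected graph of segments, containing all the $x_i$, of total length at most $\mathcal H^1(\Gamma)$.

Rebuild this graph from $x_1$, adding each time a segment $[a,b]$ whose endpoint $a$ is already present. The area of the parallel set grows by at most
$$\mu\big(B([a,b],\epsilon)\setminus B(a,\epsilon)\big)=2\epsilon\|a-b\|.$$
So $\mu(B(\{x_1,\dots,x_N\},\epsilon))$ is bounded by the right side of (4.4). Letting the $x_i$ run through a dense sequence in $\Gamma$ proves (4.4). □

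With $q=1$ the theorem covers the planar lenses over Cantor sets of positive measure. On these sets, any consistent estimator of the perimeter converges to a value strictly below $L_0(G)$. Theorem 4.1 shows that both restrictions are needed: the bound $q$ must be known, and connectedness of the boundary does not suffice when $d\ge3$.

### 4.3. An estimator with the right upper limit for every set

In general no correction such as $q\pi\epsilon/2$ is available. Instead, we use the scale $1/j$ only at those times when its estimate is still improving. Let
$$J_n=\{n\}\cup\big\{1\le j<n:\ \lfloor jL_{0n}(1/j)\rfloor>\lfloor jL_{0,n-1}(1/j)\rfloor\big\},$$
$$T_n^*=\max\Big\{L_{0n}\big(n^{-1/(2d)}\big),\ \max_{j\in J_n}L_{0n}(1/j)\Big\}.$$

**Theorem 4.3.** *For every $d\ge2$ and every $G\in\mathcal G$,*
$$\operatorname{Per}(G)\le\liminf_nT_n^*\le\limsup_nT_n^*=L_0(G)\quad\text{a.s.}$$

*Proof.* The first inequality follows from (3.2).

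For each $j$, the integers $\lfloor jL_{0n}(1/j)\rfloor$ are nondecreasing in $n$ and bounded by $jL(1/j)$. So $j$ belongs to only finitely many $J_n$, and $\min J_n\to\infty$. Since $L_{0n}\le L$, this gives $\limsup_nT_n^*\le L_0(G)$.

Let $\tau_j\ge j$ be the last $n$ for which $j\in J_n$. The integer $\lfloor jL_{0n}(1/j)\rfloor$ is constant for $n\ge\tau_j$. By (4.2), almost surely $jL(1/j)\le jL_{0\tau_j}(1/j)+1$ for all $j$. Hence
$$T^*_{\tau_j}\ge L(1/j)-1/j\to L_0(G).$$
As $\tau_j\to\infty$, the proof is complete. □

## 5. Final remarks and open problems

*There is no largest class.* In the plane, $L_0$ can be consistently estimated on the sets of $\mathcal G$ satisfying (2.5). It can also be consistently estimated on those with connected boundary. By Theorem 4.1, no estimator does both. A geometric description of all the classes on which consistent estimation is possible remains open.

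*Hausdorff measure.* On $\mathcal C_d$ we have $L_0(G)=\mathcal H^{d-1}(\partial G)$. So Theorem 4.1 also rules out consistent estimation of $\mathcal H^{d-1}(\partial G)$ under rectifiability and (1.1) alone. Consistency statements for that target, such as [14, Thm. 3.1], must therefore be read with a further assumption. A natural one is $\mathcal H^{d-1}(\partial G\setminus\partial^*G)=0$.

*Higher dimensions.* Let $w$ be a known function with $w(\epsilon)\to0$ as $\epsilon\to0$. Replacing $q\pi/(2j)$ by $w(1/j)$ in $M_n$ gives, by (4.2), a strongly consistent estimator in any dimension on the class of $G\in\mathcal G$ with $L(\epsilon)\le L_0(G)+w(\epsilon)$ for $0<\epsilon\le1$. It would be useful to find natural geometric conditions for $d\ge3$ that imply such a bound without implying (2.5).

*Other designs.* Our arguments use exact labels, through the inclusions (2.9). We have not treated labels observed with error, or samples drawn only inside $G$.
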